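# SOFT BARRIERS AND log\* n LEAST SQUARES STEPS FOR GAUSSIAN LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang's revision of Han's least squares method puts a soft barrier on the satisfied constraints and leaves its weights open. We ask how many iterations the barrier can save on a Gaussian system of $m$ inequalities in $n$ variables, where $m/n\to\alpha$. Suppose the barrier covers exactly the satisfied constraints whose slack is at most a fixed positive number. For $\alpha$ below a constant $\alpha_*>1$, the method then finds an exactly feasible point within $\log^*n+O(1)$ iterations with high probability, whereas Han's method needs $\Omega(\log\log n)$. A two-stage variant keeps the bound $\log^*n+O(1)$ for every $\alpha$ below the feasibility threshold. For $\alpha>1$ this bound is optimal up to an additive constant among all methods which, in each iteration, see one set of weighted normal equations with at most $n^{1/\log\log n}$ distinct weights and one matrix-vector product.

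**Key words:** Linear inequalities, Han's method, Soft barrier, Weighted least squares, Probabilistic analysis, Iterated logarithm.

## 1. INTRODUCTION

This paper studies how many least squares problems must be solved to obtain an exactly feasible point of

$$Ax\le b, \tag{1.1}$$

where $A$ has $m$ rows and $n$ columns.

Han's method [6] is Newton's method with exact line search for $f(x)=\frac12\|(Ax-b)_+\|^2$. Each iteration treats the violated constraints as equations and solves them in the least squares sense. This method and its close relatives terminate finitely [2][6][11]. Yang [16] observed between 3 and 12 iterations on random problems with up to 4000 rows.

Yang also pointed out a defect: a step takes no account of the satisfied constraints and may violate many of them. His remedy is a *soft barrier*, consisting of weighted equations which ask the satisfied constraints to keep their slacks. He suggested large weights for near constraints and small or zero weights for distant ones. His convergence theorem states that $\nabla f(x^k)\to0$. We know of no later analysis of this barrier, nor of a proof that it ever saves iterations.

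We ask how much the barrier saves on random systems, and whether a different use of weights could save more. Let the entries of $A$ be $N(0,1)$ and those of $b$ be $N(\beta,1)$, all independent, and let $m/n\to\alpha$. The following statements hold with probability tending to one.

(i) With the barrier on the constraints of slack at most $\delta>0$, Yang's method reaches a feasible point within $\log^*n+O(1)$ iterations, provided $\alpha<\alpha_*(\beta,\delta)$. The constant $\alpha_*$ always exceeds 1 and can be large; for example, $\alpha_*(3,\frac12)>18$.

(ii) In the same range Han's method needs at least $\log\log n/\log(3/2)-O(1)$ iterations.

(iii) If a bounded number of surrogate constraint steps [16][17] is first made in some of the variables, the bound in (i) extends to every $\alpha$ below the feasibility threshold.

(iv) For $\alpha>1$, at least $\log^*n-O(1)$ iterations are needed by every method which, in each iteration, sees one set of weighted normal equations and one product $Ad$. The weights may be chosen adaptively, but may take at most $n^{1/\log\log n}$ distinct values per iteration.

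These statements count iterations, not arithmetic operations. We do not determine how the method in (i) behaves for $\alpha\ge\alpha_*$.

Several ingredients come from earlier work. Freezing nearly tight constraints is also the basis of the edge-walk of Lovett and Meka [10]. Reserving variables for a final correction is an idea of Kim and Roche [7]. Conditioning a Gaussian matrix on the past of an iteration is familiar from Bolthausen [1]. The feasibility threshold is a version of Gardner's capacity [4], and we derive it from Gordon's inequality [5] as Stojnic [12] does. Rotational invariance has been used for lower bounds on matrix-vector queries [3]; the methods in (iv) see far more, since each iteration discloses an entire matrix $A^TDA$. A similar tower-type recursion gives $\log^*n$ rounds in parallel load balancing [9].

PART I treats the algorithms. Section 2 fixes the notation, and Sections 3, 4 and 5 prove (i), (iii) and (ii), respectively. PART II, consisting of Sections 6 and 7, proves (iv). Two lemmas are proved in the Appendix.

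# PART I. THE SOFT BARRIER METHODS

## 2. INTRODUCTION TO THE RANDOM SYSTEMS

**Assumptions.** The data are distributed as in Section 1, with $\beta\in\mathbb R$ fixed and $m/n\to\alpha\in(0,\infty)$. Almost surely any $n$ or fewer rows of $A$ are linearly independent, and we assume this throughout.

**Notations.**

- $A_j$ is row $j$ of $A$, and $A_T$ consists of the rows in $T$.
- Norms are Euclidean or spectral.
- $\log^*n$ is the number of times the natural logarithm must be applied to $n$ to obtain a value at most 1.
- "W.h.p." means with probability tending to 1 as $n\to\infty$.
- $c$ and $C$ are positive constants which may change from line to line. They may depend on fixed parameters, but not on $n$ or the iteration number.

Let $g$ be a standard normal variable independent of $b_1$. Define $\alpha_c$ and $\alpha_1$ by

$$\frac1{\alpha_c(\beta)}=\inf_{R>0}\ \mathbb E\,(g-b_1/R)_+^2, \tag{2.1}$$

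$$\frac1{\alpha_1(\beta,\delta)}=\inf_{R>0}\Big\{\Pr\big(R|g|\ge b_1-\delta\big)+R^{-2}\,\mathbb E\,\big(R|g|-b_1+\delta\big)_+^2\Big\}. \tag{2.2}$$

Section 4 shows that $\alpha_c$ is the feasibility threshold. Letting $R\to\infty$ gives $\alpha_c\ge2$. Taking $R=\frac12$ in (2.2) gives $\alpha_1(3,\frac12)>18$.

The following standard estimate is proved in the Appendix.

**LEMMA 2.1.** *Let $\eta>0$. W.h.p. $\|A\|\le C\sqrt n$, and $\|A_T^Ty\|\ge c\sqrt n\,\|y\|$ for all $y$ and all $T$ with $|T|\le(1-\eta)n$. The constants depend only on $\eta$ and on an upper bound for $m/n$.*

## 3. THE FIRST ALGORITHM (Threshold Barrier Method)

### 3.1. Algorithm 1

**Initialize:** Choose $\delta\ge0$. Put $x^0=0$ and $k=0$.

**Step 1:** Put $r^k=Ax^k-b$. Stop if $A^Tr^k_+=0$; this includes the case that $x^k$ is feasible.

**Step 2:** Put $T_k=\{j: r_j^k\ge-\delta\}$. Let $d^k$ be the shortest least squares solution of

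$$A_jd=-(r_j^k)_+,\qquad j\in T_k. \tag{3.1}$$

**Step 3:** Let $\lambda_k\ge0$ minimize $f(x^k+\lambda d^k)$. Put $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one and return to Step 1.

*Remark 3.1.* This is Algorithm 4 of [16], with weight 1 on the satisfied constraints of slack at most $\delta$ and weight 0 on the other satisfied constraints. For $\delta=0$ it is Han's method.

**Additional Notations.**

- $\rho_k=\|r_+^k\|$ and $s_k=\|d^k\|$.
- $\hat x^k=x^k+d^k$, with $\hat x^{-1}=0$.
- $\Delta_k=\hat x^k-\hat x^{k-1}$ and $\tau_k=\|\Delta_k\|$.
- $S_k=T_k\setminus T_{k-1}$, with $T_{-1}=\emptyset$.
- $Y_j^k=A_j\hat x^k-b_j+\delta$.
- $z_j=(r_j^k)_++A_j(\hat x^{k-1}-x^k)$ for $j\in S_k$, and $E_k=\sum_{j\in S_k}z_j^2$.

### 3.2. Convergence Results

**DEFINITION 3.1.** *Fix $\eta>0$. Iteration $k$ is regular if $k\le\log n$ and, for every $i\le k$, the point $x^i$ is infeasible and $|T_i|\le(1-\eta)n$. A run is unsaturated if iteration $k$ is regular whenever $k\le\log n$ and $x^k$ is an infeasible iterate.*

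In Lemmas 3.2–3.5, $b$ may be any random vector independent of $A$ with $\rho_0\le C\sqrt n$ w.h.p. Section 4 uses this generality.

At a regular iteration the system (3.1) is consistent. Hence, for $\lambda\ge0$,

$$2f(x^k+\lambda d^k)=(1-\lambda)_+^2\rho_k^2+\sum_{j\notin T_k}(r_j^k+\lambda A_jd^k)_+^2. \tag{3.2}$$

**LEMMA 3.2.** *Suppose $x^k$ is infeasible and all earlier iterations are regular.*

*(a) $T_{k-1}\subset T_k$, $E_k>0$, and $0\le z_j\le Y_j^{k-1}$ for $j\in S_k$.*

*(b) If iteration $k$ is regular, then $\Delta_k$ is the shortest vector satisfying $A_j\Delta=0$ on $T_{k-1}$ and $A_j\Delta=-z_j$ on $S_k$. The vectors $v_i=\Delta_i/\tau_i$, $i\le k$, are orthonormal, $d^k$ is a nonnegative combination of them, and $\tau_k\le s_k$.*

PROOF: The case $k=0$ is immediate. Let $k\ge1$ and consider (3.2) for iteration $k-1$. The sum is convex and nondecreasing in $\lambda$, and vanishes near 0. It is positive at $\lambda=1$, for otherwise $x^k$ would be feasible. Thus $0<\lambda_{k-1}<1$. Since the derivative of (3.2) vanishes at $\lambda_{k-1}$, some row outside $T_{k-1}$ is violated at $x^k$.

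On $T_{k-1}$, nonnegative residuals are multiplied by $1-\lambda_{k-1}$ and negative residuals are unchanged. Hence $T_{k-1}\subset T_k$. For $j\in S_k$ we have $A_jd^{k-1}>0$ and $(r_j^k)_+\le r_j^k+\delta$. Since $\hat x^{k-1}-x^k=(1-\lambda_{k-1})d^{k-1}$, part (a) follows.

For (b), use the identity

$$d^k=\Delta_k+(1-\lambda_{k-1})d^{k-1}.$$

With (3.1) it gives the stated equations. It also places $\Delta_k$ in the row space of $A_{T_k}$, so $\Delta_k$ is their shortest solution, and $\Delta_k\neq0$ because $E_k>0$. The earlier $\Delta_i$ lie in the row space of $A_{T_{k-1}}$ and are therefore orthogonal to $\Delta_k$. The remaining claims follow from the same identity by induction. Q.E.D.

**LEMMA 3.3.** *There are independent standard normal variables $g_{jk}$, for $1\le j\le m$ and $0\le k\le\log n$, independent of $b$, with the following properties.*

*(a) If iteration $k$ is regular, then $A_jv_k=g_{jk}$ for $j\notin T_k$. The column $(g_{jk})_j$ is independent of the information consisting of $b$, the earlier columns and the rows in $T_k$. This information determines $\tau_k$.*

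*(b) Given $b$, the earlier columns and the rows in $T_{k-1}$, at a regular iteration $E_k/\tau_k^2$ has the $\chi^2$ distribution with $n-|T_k|+1$ degrees of freedom.*

PROOF: Disclose $b$ first. At a regular iteration $k$, disclose the rows in $S_k$, which determine $v_k$. Then disclose the numbers $g_{jk}=A_jv_k$ for $j\notin T_k$. These determine $Ad^k$, the line search and $T_{k+1}$. Fill all other entries of the array with new independent normal variables.

Every disclosure consists of linear functions of individual rows, chosen on the basis of earlier disclosures. By induction, just before iteration $k$, the projections of the rows outside $T_{k-1}$ onto $\{v_0,\dots,v_{k-1}\}^\perp$ are conditionally independent standard Gaussian vectors. This proves (a).

In particular, the restriction of $A_{S_k}$ to the null space of $A_{T_{k-1}}$ is conditionally a standard Gaussian matrix $G$ of size $|S_k|\times(n-|T_{k-1}|)$, while $z=(z_j)_{j\in S_k}$ is already known. Lemma 3.2 gives $\tau_k^2=z^T(GG^T)^{-1}z$. After rotating $z$ to the first coordinate axis, $\|z\|^2/\tau_k^2$ is the squared distance of the first row of $G$ from the span of the other rows. This proves (b). Q.E.D.

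**LEMMA 3.4.** *There is $\kappa<1$ such that, w.h.p., every regular iteration satisfies*

$$c\sqrt n\,s_k\le\rho_k\le C\sqrt n\,s_k,\qquad \rho_{k+1}\le\kappa\rho_k .$$

*These constants depend only on $\eta$ and an upper bound for $m/n$. In particular, $s_k\le C\kappa^k\rho_0/\sqrt n$.*

PROOF: The vector $d^k$ lies in the row space of $A_{T_k}$, and $\|A_{T_k}d^k\|=\rho_k$. Lemma 2.1 therefore gives the first two inequalities, and also $\|Ad^k\|^2\le C\rho_k^2$. By (3.2),

$$\rho_{k+1}^2\le\big((1-\lambda)^2+C\lambda^2\big)\rho_k^2\qquad(0\le\lambda\le1).$$

Take $\lambda=1/(1+C)$. Q.E.D.

**LEMMA 3.5.** *Let $\delta>0$, and suppose that the run is w.h.p. unsaturated. Then w.h.p. it reaches a feasible point within $\log^*n+C$ iterations.*

PROOF: Put $G_{jk}=(\sum_{i\le k}g_{ji}^2)^{1/2}$. The variable $\exp(G_{jk}^2/8)$ has mean $(4/3)^{(k+1)/2}$ and second moment $2^{(k+1)/2}$. By Chebyshev's inequality and a union bound, with probability $1-O(1/m)$,

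$$\sum_j\exp(G_{jk}^2/8)\le2^{k+1}m\qquad\text{for all }k\le\log n. \tag{3.3}$$

Let iteration $k$ be regular. A row $j\notin T_k$ has slack greater than $\delta$, and $|A_jd^k|\le G_{jk}s_k$. Putting $\lambda=1$ in (3.2), we obtain

$$\rho_{k+1}^2\le s_k^2\sum_jG_{jk}^2\,\mathbf 1\{G_{jk}>\delta/s_k\}\le16\cdot2^{k+1}m\,s_k^2\exp\Big(-\frac{\delta^2}{16s_k^2}\Big). \tag{3.4}$$

The second inequality uses $G^2\le16e^{G^2/16}$ and (3.3).

Since $s_k\le C\kappa^k$, the factor $2^k$ is at most a fixed power of $C/s_k$. By (3.4) and Lemma 3.4, there is a constant $k_0$ such that

$$1/s_{k+1}\ge\exp(1/s_k),\qquad s_k\le1,$$

whenever $k\ge k_0$ and iteration $k+1$ is regular.

If $x^k$ is still infeasible at $k=k_0+\log^*n$, it follows that $s_k\le1/n$. By (3.3), every $G_{jk}$ is $O(\sqrt{\log n})$. The sum in (3.4) is then zero, and $x^{k+1}$ is feasible. Q.E.D.

It remains to show that the equations (3.1) do not use up all $n$ dimensions. The proof is in the Appendix.

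**LEMMA 3.6.** *For every $\beta$ and $\delta>0$ there is $\alpha_*=\alpha_*(\beta,\delta)$, with $\alpha_*>1$ and $\alpha_*\ge\alpha_1(\beta,\delta)$, such that the following holds under the assumptions of Section 2. If $\alpha<\alpha_*$, then for some $\eta>0$ the runs of Algorithm 1 with threshold $\delta$ and with threshold $0$ are both w.h.p. unsaturated.*

**THEOREM 3.7.** *Under the assumptions of Section 2, let $\delta>0$ and $\alpha<\alpha_*(\beta,\delta)$. Then w.h.p. Algorithm 1 stops at a feasible point within $\log^*n+C$ iterations.*

PROOF: W.h.p. $\rho_0\le\|b\|\le C\sqrt n$, so Lemmas 3.5 and 3.6 apply. Q.E.D.

## 4. THE SECOND ALGORITHM (Threshold Barrier Method with a Surrogate Start)

For larger $\alpha$ we first move most constraints away from the boundary. This is done with surrogate constraint steps, weighted by error as in [16].

### 4.1. Algorithm 2

**Initialize:** Choose $\varepsilon,\delta,\zeta>0$. Write $A=(A',A'')$, where $A''$ has $n''=\lfloor\varepsilon n\rfloor$ columns. Put $\tilde b=b-3\delta\mathbf 1$ and $x'=0$.

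**Step 1:** Put $p=(A'x'-\tilde b)_+$. If $\|p\|^2\le\zeta n$, go to Step 2. Otherwise replace $x'$ by

$$x'-\frac{\|p\|^2}{\|A'^Tp\|^2}A'^Tp$$

and repeat Step 1.

**Step 2:** Apply Algorithm 1 with threshold $\delta$ to $A''x''\le b-A'x'$. Return $(x',x'')$.

### 4.2. Convergence

We use Gordon's inequality [5] in the form given in [13]. Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. For compact sets $X,Y$, continuous $\psi$ and real $t$,

$$\Pr\Big(\min_{y\in Y}\max_{x\in X}\{y^TGx+\psi(x,y)\}<t\Big)\le2\Pr\Big(\min_{y\in Y}\max_{x\in X}\{\|x\|g^Ty+\|y\|h^Tx+\psi(x,y)\}\le t\Big). \tag{4.1}$$

**THEOREM 4.1.** *Under the assumptions of Section 2, let $\alpha<\alpha_c(\beta)$. There are $\varepsilon,\delta,\zeta$, depending only on $\alpha$ and $\beta$, such that w.h.p. Algorithm 2 returns a feasible point after at most $C$ surrogate steps and $\log^*n+C$ least squares steps.*

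PROOF: By (2.1) and continuity, we can choose $R,\varepsilon,\delta>0$ with

$$\alpha\,\mathbb E(Rg-b_1+3\delta)_+^2<(1-\varepsilon)R^2.$$

In (4.1) take $G=-A'$ and $\psi=\tilde b^Ty$. Let $X$ be the sphere of radius $R$, and let $Y$ be the set of nonnegative unit vectors. The min-max on the right is at least $R\|h\|-\|(-Rg-\tilde b)_+\|$, which is positive w.h.p. by the law of large numbers. Thus w.h.p.

$$R\|A'^Ty\|+\tilde b^Ty\ge0\qquad\text{for all }y\ge0.$$

By the minimax theorem there is $x^*$ with $\|x^*\|\le R$ and $A'x^*\le\tilde b$.

Step 1 projects $x'$ onto a half space containing $x^*$. It therefore decreases $\|x'-x^*\|^2$ by at least

$$\frac{\|p\|^4}{\|A'^Tp\|^2}\ge\frac{\zeta n}{\|A'\|^2}\ge c\zeta .$$

So Step 1 ends within $CR^2/\zeta$ repetitions.

The vector $b'=b-A'x'$ is independent of $A''$, and $p=(3\delta\mathbf 1-b')_+$. Consider the iterates $x^k$ of Step 2, and take $\eta=\frac12$, with $n''$ in place of $n$. We have $\rho_0\le\|p\|\le\sqrt{\zeta n}$.

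Suppose the iterations before $k$ are regular. Lemma 3.4 gives $\|A''x^k\|\le C\sqrt{\zeta n}$, where $C$ does not depend on $\zeta$. Every $j\in T_k$ satisfies $p_j+|A''_jx^k|\ge2\delta$. Hence $|T_k|\le C\zeta n/\delta^2$, which is at most $n''/2$ when $\zeta$ is small. By induction the run is unsaturated, and Lemma 3.5 finishes the proof. Q.E.D.

*Remark 4.1.* For $\alpha>\alpha_c$ the system is w.h.p. infeasible. Indeed, w.h.p. $0$ is infeasible, and any other feasible point gives a unit vector $w$ and a number $u>0$ with $Aw\le ub$. Here $u\le\|A\|/\|(-b)_+\|\le C$. For fixed $u$, apply (4.1) with the minimum over $w$ and the maximum over nonnegative unit vectors. W.h.p. the comparison value $\|(g-ub)_+\|-\|h\|$ exceeds $c\sqrt n$, with $c$ independent of $u$. Hence $\min_w\|(Aw-ub)_+\|\ge c\sqrt n$ w.h.p. Since $\|b\|\le C\sqrt n$, a finite grid of values of $u$ covers the whole range.

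## 5. COMPARISON WITH HAN'S METHOD

**THEOREM 5.1.** *Under the assumptions of Section 2, let $\alpha<\alpha_*(\beta,\delta)$ for some $\delta>0$. Then w.h.p. Han's method, started at $0$, makes at least $\log\log n/\log(3/2)-C$ iterations.*

PROOF: By Lemma 3.6 we may assume that the run is unsaturated. For $\xi\in\mathbb R^{k+1}$ and $w>0$, consider the rows $j$ satisfying

$$g_{j0},\dots,g_{jk}\in[1,2],\qquad 0<b_j-\sum_{i\le k}\xi_ig_{ji}\le w. \tag{5.1}$$

These conditions define the intersection of a fixed set with two half spaces, so they form a class of VC dimension $O(k+1)$. By the Vapnik–Chervonenkis inequality [14], w.h.p. the number of such rows is within $n^{2/3}$ of its expectation, simultaneously for all $\xi$, $w$ and $k\le\log n$. If $\|\xi\|$ and $w$ are bounded, the density of $b_j$ on the interval in (5.1) is at least $c^{k+1}$. The expectation is then at least $c^{k+1}wm$, with a smaller $c$.

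At a regular iteration $k$, let $\xi$ be the coordinates of $x^k$ in $v_0,\dots,v_k$, and let $w=s_k/4$. Both are bounded, by Lemma 3.4. By Lemma 3.2 the coordinates of $x^0,\dots,x^k$ are nonnegative and nondecreasing. Induction on $i$, using Lemma 3.3(a), shows that a row satisfying (5.1) lies outside $T_i$ for all $i\le k$. Such a row has slack at most $s_k/4$ at $x^k$, and $A_jd^k\ge s_k$.

If $\lambda_k\ge\frac12$, each of these rows is violated by at least $s_k/4$ at $x^{k+1}$. If $\lambda_k<\frac12$, then $\rho_{k+1}\ge\rho_k/2$. Suppose $k\le3\log\log n$ and $s_k\ge n^{-1/5}$, so that the counting error $n^{2/3}$ is negligible. In both cases $x^{k+1}$ is infeasible, and Lemma 3.4 gives

$$s_{k+1}\ge c^{k+1}s_k^{3/2}.$$

W.h.p. $s_0\ge c$, so induction gives $\log(1/s_k)\le C(3/2)^k$. The induction continues as long as $C(3/2)^k\le\frac15\log n$. Q.E.D.

*Remark 5.1 (Geometric interpretation).* The two rates have a simple informal explanation. Without a barrier, a step of length $s$ crosses a fraction of roughly $s$ of the hyperplanes, each by roughly $s$. The next step then has length roughly $s^{3/2}$. With the barrier, every hyperplane that can be crossed has slack above $\delta$, and only a Gaussian tail of size $\exp(-c\delta^2/s^2)$ is reached.

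# PART II. A LOWER BOUND FOR WEIGHTED LEAST SQUARES METHODS

## 6. INTRODUCTION AND NOTATIONS

A better barrier might grade its weights, reach distant constraints or depend on the whole history. We now allow all of this, and we also let the method use the normal equations in any way it likes.

**DEFINITION 6.1.** *A normal equation method knows $b$, may randomize, and may carry out arbitrary measurable computations. It learns about $A$ only in rounds, each having two parts.*

*(1) It names a vector $y\in\mathbb R^m$ and a nonnegative diagonal matrix $D$ with at most $n^{1/\log\log n}$ distinct diagonal entries. It receives $A^TDA$ and $A^Ty$.*

*(2) It names a vector $d\in\mathbb R^n$ and receives $Ad$.*

*After its last round it outputs a point.*

Each step of Algorithm 1 or 2 takes one round. So does an iteration of Yang's method with any weights computed from past residuals and stored in a fixed number of bits.

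**THEOREM 6.2.** *Under the assumptions of Section 2, let $\alpha>1$. There is a constant $C$ such that a normal equation method with at most $\log^*n-C$ rounds outputs a feasible point with probability tending to $0$, uniformly over all methods.*

Together with Theorems 3.7 and 4.1, this gives the following.

**COROLLARY 6.3.** *For $1<\alpha<\alpha_c(\beta)$, the least number of rounds in which a normal equation method can solve the Gaussian system w.h.p. is $\log^*n+O(1)$. For $\delta>0$ and $1<\alpha<\alpha_*(\beta,\delta)$, Algorithm 1 w.h.p. makes $\log^*n+O(1)$ iterations.*

*Remark 6.1.* Neither restriction in Theorem 6.2 can simply be dropped. If $m\le n$, one round solves $Ax=b$. If $n+1$ distinct weights are allowed, $O(1)$ rounds disclose $A$. To see this, take a set $B$ of $n$ rows and ask for $M_0=A_B^TA_B$ and $M_1=A_B^T\mathrm{diag}(1,\dots,n)A_B$. The rows of $A_B$ are the left eigenvectors of $M_0^{-1}M_1$, normalized by $A_jM_0^{-1}A_j^T=1$, and one product $Ad$ fixes their signs. We leave open whether unrestricted real weights help a method that sees only the solutions of the normal equations.

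**Notations.** At any moment of a run we define the following objects.

- $\mathcal P$ is the partition of the rows in which two rows share a cell if they have had equal weights in every $D$ so far.
- For a cell $P$, the space $V_P\subset\mathbb R^P$ is spanned by the restrictions to $P$ of all vectors $y$ and $Ad$ so far. We put $V=\bigoplus_PV_P$.
- $\Pi_P$ projects $\mathbb R^m$ orthogonally onto the complement of $V_P$ in $\mathbb R^P$. Its rank is $m_P$.
- $\mathcal G$ is the group of orthogonal matrices which preserve every $\mathbb R^P$ and fix $V$ pointwise.
- For $h\in\mathbb R^m$,

$$\sigma_P(h)=\frac{\|\Pi_Ph\|}{\sqrt{|P|}},\qquad\Lambda(h)=\sum_P|P|\,\sigma_P(h).$$

The seminorm $\Lambda$ is $\mathcal G$-invariant and satisfies $\Lambda(h)\le\sqrt m\,\|h\|$. The number $\Lambda(Ax)$ measures how much of $Ax$ is still unknown to the method. During the first $\log^*n$ rounds, both $|\mathcal P|$ and $\dim V$ are $n^{o(1)}$.

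Since $\alpha>1$, we can fix $c_0,C_0>0$ so that the following hold except with exponentially small probability:

$$c_0\sqrt n\,\|x\|\le\|Ax\|\le C_0\sqrt n\,\|x\|\ \text{ for all }x,\qquad \mathrm{dist}(e_j,\mathrm{range}\,A)^2\ge c_0\ \text{ for all }j, \tag{6.1}$$

$$\|(-b)_+\|\ge c_0\sqrt n,\qquad\|b\|\le C_0\sqrt n. \tag{6.2}$$

Here $e_j$ is a coordinate vector. The singular value bounds are standard [15], and each squared distance has the Beta distribution with parameters $(m-n)/2$ and $n/2$.

## 7. PROOF OF THE LOWER BOUND

We condition on the method's random choices and on a vector $b$ satisfying (6.2). The plan is to show that $\Lambda(Ax)$ stays positive at every feasible $x$. Throughout, $n$ is large, and $\varepsilon_0>0$ is a sufficiently small constant.

**LEMMA 7.1.** *After either part of any round, the conditional law of $A$ given the answers so far is invariant under $A\mapsto OA$ for $O\in\mathcal G$.*

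PROOF: This holds initially, because $A$ is Gaussian.

In part (1), the new group is a subgroup of the old one and is known before the answer arrives. Its elements commute with $D$ and fix $y$, so they leave the answer unchanged. Conditioning on an invariant statistic preserves invariance.

In part (2), represent the conditional law as that of $OA_0$, where $A_0$ is a conditional copy of $A$ and $O$ is independent and uniform on $\mathcal G$. Given $A_0$ and $Ad=OA_0d$, the matrix $O$ is uniform on a coset of the stabilizer of $Ad$. Its law is therefore invariant under left multiplication by that stabilizer, which is exactly the new group. Q.E.D.

**LEMMA 7.2.** *Let $(\log n)^{-1/6}\le\varepsilon\le\varepsilon_0$. Fix $h$ with $\|h\|\le C_0\sqrt n$ and $\Lambda(h)\ge\varepsilon n/2$, and let $O$ be uniform on $\mathcal G$.*

*(a) Let $L$ be a fixed subspace with $\mathrm{dist}(e_j,L)^2\ge c_0$ for all $j$. With $\theta=\varepsilon^7$,*

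$$\Pr\big(\mathrm{dist}(Oh,L)<\theta\sqrt n\big)\le e^{-\theta n}.$$

*(b) With $\theta=\exp(-\varepsilon^{-5})$, and $|b|$ taken entrywise,*

$$\Pr\big(\|(Oh-|b|)_+\|<\theta\sqrt n\big)\le e^{-\theta n}.$$

PROOF: Write $\sigma_P=\sigma_P(h)$. For a small constant $a>0$, let $U$ be the union of the cells with

$$|P|\ge\sqrt n,\qquad a\varepsilon\le\sigma_P\le1/(a\varepsilon).$$

Cells with smaller $\sigma_P$ contribute at most $a\varepsilon m$ to $\Lambda(h)$. Cells with larger $\sigma_P$ contribute at most $a\varepsilon\|h\|^2$. Cells with fewer than $\sqrt n$ rows contribute at most $n^{3/4+o(1)}$. Thus the cells of $U$ contribute at least $\varepsilon n/4$, and so $|U|\ge a\varepsilon^2n/4$.

Let $p$ be the projection of $h$ onto $V$. Then

$$Oh=p+\sum_{P:\,m_P>0}\sigma_P\sqrt{|P|/m_P}\ \omega_P,$$

where the $\omega_P$ are independent, and $\omega_P$ is uniform on the sphere of radius $\sqrt{m_P}$ in the range of $\Pi_P$. Condition on the $\omega_P$ of cells outside $U$. For cells in $U$ we have $m_P\ge|P|/2$. Each of the two distances in the lemma is therefore a $(C/\varepsilon)$-Lipschitz function $F$ of the remaining $\omega_P$.

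These spheres satisfy a logarithmic Sobolev inequality with an absolute constant, and so does their product [8]. Hence

$$\Pr(|F-\mathbb EF|\ge t)\le2\exp(-c\varepsilon^2t^2).$$

In particular $\mathrm{Var}\,F\le C/\varepsilon^2$. Consequently, if $\mathbb EF^2\ge\mu n$ with $\mu\ge n^{-1/2}$, then

$$\Pr\big(F<\tfrac12\sqrt{\mu n}\big)\le2\exp(-c\varepsilon^2\mu n). \tag{7.1}$$

For (a), let $Q$ project onto $L^\perp$. Each $\omega_P$ is centered and has covariance $\Pi_P$. Therefore

$$\mathbb EF^2\ge a^2\varepsilon^2\sum_{P\subset U}\mathrm{tr}(Q\Pi_P)\ge a^2\varepsilon^2\big(c_0|U|-\dim V\big)\ge c\varepsilon^4n,$$

and (7.1) proves (a).

For (b), Markov's inequality shows that at least half of the rows in $U$ have $|p_j|+|b_j|\le C/\varepsilon$. All but $2\dim V$ of them also have $\|\Pi_Pe_j\|^2\ge\frac12$, where $P$ is the cell of $j$. For such a row, $(Oh)_j-p_j$ is distributed as a multiple, at least $a\varepsilon/2$, of

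$$\omega=\sqrt{m_P}\,g_1/\|g\|,\qquad g\sim N(0,I_{m_P}).$$

Put $R=C'/\varepsilon^2$. If $2R\le g_1\le2R+1$ and the other coordinates of $g$ have squared norm at most $2m_P$, then $\omega\ge R$. For large $C'$ this makes $(Oh)_j-|b_j|\ge1$. The event has probability at least $\exp(-C\varepsilon^{-4})$. Summing over these rows gives $\mathbb EF^2\ge n\exp(-C\varepsilon^{-4})$, with a larger $C$. Now (7.1) proves (b). Q.E.D.

**LEMMA 7.3.** *For $n^{-1/4}\le\theta\le\varepsilon_0$, the set*

$$K(\theta)=\{h:\ \|h\|\le C_0\sqrt n,\ \Lambda(h)\le\theta^4n\}$$

*contains a net of radius $C\theta^2\sqrt n$ with at most $e^{\theta n/2}$ points.*

PROOF: For $h\in K(\theta)$, let $S$ be the union of the cells with $\sigma_P(h)>\theta^2$. Then $|S|\le\theta^2n$, and $h$ is within $\theta^2\sqrt m$ of $V+\mathbb R^S$. There are at most $2^{|\mathcal P|}$ choices of $S$. For each of them, the ball of radius $C_0\sqrt n$ in $V+\mathbb R^S$ has a net of radius $\theta^2\sqrt n$ with at most $(3C_0/\theta^2)^{\theta^2n+\dim V}$ points. The total is at most $e^{\theta n/2}$. Moving the centers into $K(\theta)$ at most doubles the radius. Q.E.D.

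**PROOF OF THEOREM 6.2:** Put

$$H=\{Ax/\max(1,\|x\|):\ Ax\le b\}.$$

On the event (6.1), every $h\in H$ satisfies

$$h\in\mathrm{range}\,A,\qquad h\le|b|,\qquad c_0\sqrt n\le\|h\|\le C_0\sqrt n.$$

For the lower bound when $\|x\|<1$, note that feasibility gives $\|Ax\|\ge\|(-b)_+\|$.

Call a moment of the run *$\varepsilon$-safe* if $\Lambda(h)>\varepsilon n$ for every $h\in H$. The initial moment is $\varepsilon_0$-safe. We follow this property through the two parts of a round, assuming $(\log n)^{-1/6}\le\varepsilon\le\varepsilon_0$. Primes denote the objects after the part in question. In each part we represent the conditional law of $A$ as that of $OA_0$, with $O$ uniform on the current group, as Lemma 7.1 permits.

*Part (1).* Put $\theta=\varepsilon^7$. The set $K'(\theta)$ is known before the answer arrives. Fix a net for it by Lemma 7.3. We have

$$\mathrm{dist}(h^\circ,\mathrm{range}\,A)=\mathrm{dist}(O^Th^\circ,\mathrm{range}\,A_0).$$

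Suppose $A_0$ satisfies (6.1). By Lemma 7.2(a), except with probability $e^{-\theta n/2}$, every net point $h^\circ$ with $\Lambda(h^\circ)\ge\varepsilon n/2$ is at distance at least $\theta\sqrt n$ from the range of $A$.

Suppose the moment before is $\varepsilon$-safe and $h\in H\cap K'(\theta)$. A net point within $C\theta^2\sqrt n$ of $h$ has $\Lambda(h^\circ)\ge\varepsilon n/2$. It is also closer than $\theta\sqrt n$ to the range of $A$, a contradiction. So the moment after is $\varepsilon^{28}$-safe.

*Part (2).* Put $\theta=\exp(-\varepsilon^{-5})$. Let $K_0'(\theta)$ be the set which the answer $A_0d$ would produce. It does not depend on $O$, and $K'(\theta)=OK_0'(\theta)$. Fix a net for $K_0'(\theta)$. By Lemma 7.2(b), except with probability $e^{-\theta n/2}$, every net point with $\Lambda(h^\circ)\ge\varepsilon n/2$ satisfies

$$\|(Oh^\circ-|b|)_+\|\ge\theta\sqrt n.$$

Suppose the moment before is $\varepsilon$-safe and $h\in H\cap K'(\theta)$. Choose a net point with $\|Oh^\circ-h\|\le C\theta^2\sqrt n$. Then $\Lambda(h^\circ)=\Lambda(Oh^\circ)\ge\varepsilon n/2$. Since $h\le|b|$, we also have $\|(Oh^\circ-|b|)_+\|\le C\theta^2\sqrt n$, a contradiction. So the moment after is $\exp(-4\varepsilon^{-5})$-safe.

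Combining the two parts, the moment after round $k$ is $\varepsilon_k$-safe, where

$$\varepsilon_{k+1}=\exp(-4\varepsilon_k^{-140}).$$

The argument applies as long as $u_k=\varepsilon_k^{-168}$ is at most $\log n$. For small $\varepsilon_0$ we have $u_{k+1}\le\exp(u_k)$, so it applies for $\log^*n-C$ rounds. Every $\theta$ used is at least $n^{-1/4}$, and the exceptional probabilities sum to $o(1)$.

Finally, give the method one extra round in which it names its output $x$ as the vector $d$. Afterwards $\Lambda(Ax)=0$. If that moment is still safe, $x$ is infeasible. Increasing $C$ by one completes the proof. Q.E.D.

## REFERENCES

[1] BOLTHAUSEN, E., An Iterative Construction of Solutions of the TAP Equations for the Sherrington–Kirkpatrick Model, *Comm. Math. Phys. 325 (2014), 333–366.*

[2] BRAMLEY, R.; WINNICKA, B., Solving Linear Inequalities in a Least Squares Sense, *SIAM J. Sci. Comput. 17 (1996), 275–286.*

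[3] BRAVERMAN, M.; HAZAN, E.; SIMCHOWITZ, M.; WOODWORTH, B., The Gradient Complexity of Linear Regression, *Proc. COLT, 2020.*

[4] GARDNER, E., The Space of Interactions in Neural Network Models, *J. Phys. A 21 (1988), 257–270.*

[5] GORDON, Y., On Milman's Inequality and Random Subspaces Which Escape Through a Mesh in $\mathbb R^n$, *Lecture Notes in Math. 1317 (1988), 84–106.*

[6] HAN, S.P., Least-Squares Solution of Linear Inequalities, *Tech. Rept. 2141, Mathematics Research Center, University of Wisconsin, 1980.*

[7] KIM, J.H.; ROCHE, J.R., Covering Cubes by Random Half Cubes, with Applications to Binary Neural Networks, *J. Comput. System Sci. 56 (1998), 223–252.*

[8] LEDOUX, M., *The Concentration of Measure Phenomenon, American Mathematical Society, 2001*, Chapter 5.

[9] LENZEN, C.; WATTENHOFER, R., Tight Bounds for Parallel Randomized Load Balancing, *Proc. STOC, 2011.*

[10] LOVETT, S.; MEKA, R., Constructive Discrepancy Minimization by Walking on the Edges, *SIAM J. Comput. 44 (2015), 1573–1582.*

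[11] MANGASARIAN, O.L., A Finite Newton Method for Classification, *Optim. Methods Softw. 17 (2002), 913–929.*

[12] STOJNIC, M., Another Look at the Gardner Problem, *arXiv:1306.3979, 2013.*

[13] THRAMPOULIDIS, C.; OYMAK, S.; HASSIBI, B., Regularized Linear Regression: A Precise Analysis of the Estimation Error, *Proc. COLT, 2015.*

[14] VAPNIK, V.N.; CHERVONENKIS, A.Ya., On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities, *Theory Probab. Appl. 16 (1971), 264–280.*

[15] VERSHYNIN, R., Introduction to the Non-Asymptotic Analysis of Random Matrices, in *Compressed Sensing, Cambridge University Press, 2012.*

[16] YANG, K., New Iterative Methods for Linear Inequalities, *Tech. Rept. 90-6, Department of Industrial and Operations Engineering, University of Michigan, 1990.*

[17] YANG, K.; MURTY, K.G., New Iterative Methods for Linear Inequalities, *J. Optim. Theory Appl. 72 (1992), 163–185.*

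## APPENDIX

**PROOF OF LEMMA 2.1:** W.h.p. $\|A\|\le C\sqrt n$ [15]. For fixed $T$ and a fixed unit vector $y$, the vector $A_T^Ty$ is standard Gaussian in $\mathbb R^n$. Its norm is at most $2t\sqrt n$ with probability at most $(2\sqrt e\,t)^n$.

For each of the at most $2^m$ sets $T$, take a net of mesh $t/C$ on the unit sphere of $\mathbb R^T$, with at most $(3C/t)^{(1-\eta)n}$ points. The total failure probability is at most $(C't^\eta)^n$, which tends to zero for small $t$. Passing from the nets to the spheres proves the lemma with $c=t$. Q.E.D.

**PROOF OF LEMMA 3.6:** We give two sufficient conditions, each valid for any fixed $\delta\ge0$. Let $U_k$ be the complement of $T_k$. By Lemma 3.3, w.h.p. every regular iteration satisfies

$$Y_j^k=Y_j^{k-1}+\tau_kg_{jk}\quad(j\in U_k),\qquad E_k\ge\tau_k^2\big(n-|T_k|-n^{2/3}\big). \tag{A.1}$$

*First condition: $\alpha<\alpha_0(\beta,\delta)$, for a constant $\alpha_0>1$.* If $\alpha<1$, take $\eta=(1-\alpha)/2$. So let $1\le\alpha\le2$, and put

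$$\mu_1=\mathbb E(b_1-\delta)_+,\qquad \mu_2=\mathbb E(b_1-\delta)^2,\qquad\eta=\frac{\mu_1^2}{2\mu_2}.$$

By Lemmas 3.2 and 3.4, w.h.p. $\sum\tau_k^2\le C_1$ over the regular iterations. The constant $C_1$ does not depend on $\alpha\in[1,2]$.

Consider

$$M_k=\sum_{j\in U_k}(Y_j^k)^2,\qquad \ell_k=-\sum_{j\in U_{k+1}}Y_j^k .$$

W.h.p. $M_{-1}=(\alpha\mu_2+o(1))n$ and $\ell_{-1}=(\alpha\mu_1+o(1))n$. Conditional Gaussian tail bounds show that, w.h.p., at every regular iteration,

$$\Big|\sum_{U_k}g_{jk}\Big|\le n^{2/3},\qquad\sum_{U_k}g_{jk}^2\le|U_k|+n^{2/3},\qquad\Big|\sum_{U_k}Y_j^{k-1}g_{jk}\Big|\le n^{1/6}\sqrt{M_{k-1}}.$$

Suppose iteration $k$ is regular and $x^{k+1}$ is infeasible. By Lemma 3.2(a), removing the rows in $S_k$ takes at least $E_k$ out of $M_{k-1}$. Combining this with (A.1), and using $M_{k-1}=O(n)$ inductively, we get

$$M_k\le M_{k-1}-E_k+\tau_k^2|U_k|+O(n^{2/3})\le M_{k-1}+(m-n)\tau_k^2+O(n^{2/3}).$$

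Also $Y_j^k\ge0$ on $S_{k+1}$, so $\ell_k\ge\ell_{k-1}-O(n^{2/3})$. There are $O(\log n)$ regular iterations, so the accumulated errors are $o(n)$. The Cauchy–Schwarz inequality gives $|U_{k+1}|\ge\ell_k^2/M_k$, and therefore

$$\frac{|T_{k+1}|}n\le\alpha-\frac{\alpha^2\mu_1^2}{\alpha\mu_2+(\alpha-1)C_1}+o(1).$$

The same bound holds for $T_0$. At $\alpha=1$ the right side is $1-2\eta+o(1)$. By continuity it is below $1-\eta$ for $\alpha$ in some interval $[1,\alpha_0)$. Induction shows that the run is unsaturated.

*Second condition: $\alpha<\alpha_1(\beta,\delta)$.* Choose $R>0$ with $\alpha(\pi_0+\pi_2/R^2)<1$, where

$$\pi_0=\Pr(R|g|\ge b_1-\delta),\qquad\pi_2=\mathbb E(R|g|-b_1+\delta)_+^2 .$$

Put $\eta=(1-\alpha\pi_0)/2$ and $t_k=\sum_{i\le k}\tau_i^2$, with $t_{-1}=0$.

Each $\tau_k$ is known before column $k$ of the array is drawn. Hence there are independent standard Brownian motions $B_1,\dots,B_m$, independent of $b$, such that

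$$B_j(t_k)-B_j(t_{k-1})=\tau_kg_{jk}$$

at every regular iteration. To construct them, interpolate with independent Brownian bridges, and continue with independent motions after the last regular iteration.

Put $X_j=\max_{t\le R^2}B_j(t)-b_j+\delta$. By the reflection principle, the $X_j$ are independent copies of $R|g|-b_1+\delta$. So w.h.p.

$$\#\{j:X_j\ge0\}=(\alpha\pi_0+o(1))n,\qquad\sum_j(X_j)_+^2=(\alpha\pi_2+o(1))n.$$

Suppose that $k\le\log n$, that $x^k$ is infeasible, that the earlier iterations are regular, and that $t_{k-1}\le R^2$. For $i\le k$ and $j\in S_i$, Lemma 3.2(a) gives

$$0\le z_j\le Y_j^{i-1}=B_j(t_{i-1})-b_j+\delta\le X_j .$$

Thus $|T_k|\le(\alpha\pi_0+o(1))n$, and iteration $k$ is regular. By (A.1),

$$t_k\le\frac{\sum_{i\le k}E_i}{n-|T_k|-n^{2/3}}\le\frac{\alpha\pi_2}{1-\alpha\pi_0}+o(1)<R^2.$$

This closes the induction, so the run is unsaturated.

Finally, (2.2) shows that $\alpha_1(\beta,0)\ge\alpha_1(\beta,\delta)$. The lemma therefore holds with

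$$\alpha_*=\max\big\{\alpha_1(\beta,\delta),\ \min(\alpha_0(\beta,\delta),\alpha_0(\beta,0))\big\}.$$

Q.E.D.
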